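\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for the inexact augmented Lagrangian algorithm on unsymmetric saddle-point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai, Orban and Saunders proved that an inexact augmented Lagrangian algorithm converges on unsymmetric, possibly singular, saddle-point systems. We obtain their theorem by completing one square. The argument is the same for a constraint matrix of any rank, and it needs no Schur complement, block inverse or singular value decomposition. It also removes their restriction on the weight matrix in the singular case, and it raises the admissible inner tolerance from $(1-q)/2$ to any value below $(1-q)/(1+q)$, where $q$ is the contraction factor of an exact step. No larger bound in terms of $q$ is possible. Convergence and semi-convergence of the exact algorithm follow as a special case. A short averaging argument then gives their results for Barzilai--Borwein inner iterations.
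\end{abstract}

\section{Introduction}

This paper concerns solvable linear systems of the form
\begin{equation}\label{sys}
Az=\ell,\qquad A=\pmat{G&B\\-B^T&0},\quad z=\pmat{x\\y},\quad \ell=\pmat{f\\g},
\end{equation}
with $G\in\R^{n\times n}$ and $B\in\R^{n\times m}$. The block $G$ need not be symmetric or semidefinite. The rank of $B$ is arbitrary, so $A$ may be singular. Discretized flow problems and constrained optimization are standard sources of such systems \cite{BGL}.

The augmented Lagrangian algorithm replaces \eqref{sys} by a sequence of regularized systems. Its theory for symmetric $G$ is classical; see Fortin and Glowinski \cite{FG}. Awanou and Lai \cite{AL} treat unsymmetric $G$ by showing that the error in $y$ decreases in a weighted norm. More recently, Farrell, Neilan, Parker and Scott \cite{FNPS} obtain geometric rates for sufficiently large penalties when $G$ satisfies only an inf-sup condition on $\Null(B^T)$. These results concern exact solution of each regularized system.

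Huang, Dai, Orban and Saunders \cite{HDOS} allow each system to be solved with a fixed relative residual $\delta$. Their main result \cite[Theorems 3.1 and 3.2]{HDOS} gives explicit conditions under which this inexact algorithm converges. When $B$ has full column rank, they prove that a Schur complement is positive definite, invert the regularized matrix blockwise, scale the residual iteration matrix by matrix square roots, and bound the spectral radius of its Gram matrix. When $B$ is rank-deficient, they reduce to the first case through a singular value decomposition (SVD) and two further lemmas. This reduction requires a weight matrix that is block diagonal in the singular basis. The exact algorithm has a separate analysis, based on generalized eigenvalues and the index criterion for semi-convergence. We know of no other proof of their inexact theorem.

We replace these arguments by a single calculation. For the splitting $A=M-N$ that defines the algorithm, we compare the lengths of $Mw$ and $Nw$, so that no inverse has to be computed. The difference of the squared lengths is a sum of squares. The vectors $w$ on which it vanishes can be read off, and for them $Mw$ is orthogonal to every possible residual. For this reason the rank of $B$ plays no role.

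The splitting, the norm, the positivity condition \eqref{hyp} and the residual recursion \eqref{rec} are taken from \cite{HDOS}. Our calculation extends the classical energy argument for the multiplier error \cite{AL,FG} to residuals with a nonzero first block; see Remark~\ref{rem:energy}. Treating a singular iteration by strict decrease of a norm or seminorm away from its fixed points is also an old idea \cite{Keller,LWXZ,NN}.

Section~\ref{sec:al} recalls the exact algorithm and proves the one lemma we need. Section~\ref{sec:inexact} proves the convergence theorem and applies it to exact and to Barzilai--Borwein (BB) inner solves. Section~\ref{sec:con} concludes. Theorem numbers for \cite{HDOS} refer to the April 2024 version.

\subsection*{Notation}
We write $(u,v)$ for a stacked column vector and $\|\cdot\|$ for the Euclidean norm. A real square matrix $X$, symmetric or not, is positive definite if $u^TXu>0$ for all $u\ne0$. SPD means symmetric positive definite. For SPD $P$, we set $\|w\|_P^2=w^TPw$ and use the same symbol for the induced matrix norm. Finally, $t_+=\max\{t,0\}$ and $1/0=+\infty$.

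\section{Augmented Lagrangian algorithm}\label{sec:al}

Fix $\omega>0$ and an SPD matrix $Q\in\R^{m\times m}$. Then $A=M-N$ with
\[
M=\pmat{G&B\\-B^T&\omega Q},\qquad N=\pmat{0&0\\0&\omega Q},
\]
and the exact algorithm, called SPAL in \cite{HDOS}, is
\begin{equation}\label{exact}
Mz_{k+1}=Nz_k+\ell .
\end{equation}
For $\beta>0$, put
\[
P=\pmat{I&0\\0&\beta Q^{-1}},\qquad K=\omega(G+G^T)+BQ^{-1}B^T,
\]
and let $\lambda_1$ be the smallest eigenvalue of $K$. Our hypothesis is
\begin{equation}\label{hyp}
\beta\omega^2<\lambda_1 .
\end{equation}
Because \eqref{sys} is solvable, every residual $Az-\ell$ lies in $\Range(A)$, and hence in
\[
\cR=\R^n\times\Range(B^T).
\]
The orthogonal complement of $\cR$ in the inner product defined by $P$ is
\[
\cR^\perp=\{(0,Qv): Bv=0\}.
\]

\begin{lem}\label{lem}
If \eqref{hyp} holds, then $M$ is nonsingular and $F=NM^{-1}$ satisfies
\begin{equation}\label{q}
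q:=\max_{r\in\cR,\ \|r\|_P=1}\|Fr\|_P<1
\qquad\text{and}\qquad
\|I-F\|_P\le 1+q .
\end{equation}
\end{lem}

\begin{proof}
Let $w=(u,v)$ and $p=Gu+Bv$, so that $Mw=(p,\,\omega Qv-B^Tu)$ and $Nw=(0,\,\omega Qv)$. Expanding, substituting $Bv=p-Gu$, and completing the square gives
\begin{align}
\|Mw\|_P^2-\|Nw\|_P^2
&=\|p\|^2-2\beta\omega\,u^TBv+\beta\,u^TBQ^{-1}B^Tu\notag\\
&=\|p\|^2-2\beta\omega\,u^Tp+\beta\,u^TKu\notag\\
&=\|p-\beta\omega u\|^2+\beta\,u^T(K-\beta\omega^2I)u.\label{square}
\end{align}
By \eqref{hyp}, it follows that $\|Nw\|_P<\|Mw\|_P$ unless $u=0$ and $Bv=0$. For these exceptional $w$ we have
\begin{equation}\label{exc}
Mw=Nw=(0,\,\omega Qv),
\end{equation}
and the vectors \eqref{exc} are exactly the elements of $\cR^\perp$.

If $Mw=0$, then $w$ must be exceptional, and \eqref{exc} gives $w=0$. Thus $M$ is nonsingular. If $0\ne r\in\cR$, then $r\notin\cR^\perp$, so $w=M^{-1}r$ is not exceptional and $\|Fr\|_P<\|r\|_P$. Compactness of the unit sphere gives $q<1$. Finally, $I-F$ vanishes on $\cR^\perp$ by \eqref{exc}. Hence, if $e'$ is the $P$-orthogonal projection of a vector $e$ onto $\cR$, then
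\[
\|(I-F)e\|_P=\|e'-Fe'\|_P\le(1+q)\|e'\|_P\le(1+q)\|e\|_P.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:energy}
Let $z_*$ solve \eqref{sys}, and take $w=z_{k+1}-z_*$ with $z_{k+1}$ from \eqref{exact}. Then $p=0$, and \eqref{square} reduces to the classical energy identity
\[
\omega^2\bigl(\|y_k-y_*\|_Q^2-\|y_{k+1}-y_*\|_Q^2\bigr)=(x_{k+1}-x_*)^TK(x_{k+1}-x_*).
\]
Inexact solves require an estimate for $p\ne0$. Condition \eqref{hyp} absorbs the resulting cross term $2\beta\omega\,u^Tp$.
\end{rem}

\section{Inexact augmented Lagrangian algorithm}\label{sec:inexact}

With $r_k=Az_k-\ell$, step \eqref{exact} reads $z_{k+1}=z_k-M^{-1}r_k$. Algorithm~\ref{alg}, due to \cite{HDOS}, accepts any sufficiently accurate substitute $d_k$ for $M^{-1}r_k$. Nothing is assumed about how $d_k$ is produced.

\begin{algorithm}[ht]
\caption{Inexact SPAL \cite{HDOS}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z_0\in\R^{n+m}$ and $0\le\delta<1$.
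\FOR{$k=0,1,2,\dots$}
\STATE Form $r_k=Az_k-\ell$ and find $d_k$ with $\|r_k-Md_k\|_P\le\delta\|r_k\|_P$.
\STATE Set $z_{k+1}=z_k-d_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis for $B$ of any rank}

\begin{theorem}\label{main}
Suppose \eqref{sys} is solvable, $Q$ is SPD, and $\omega,\beta>0$ satisfy \eqref{hyp}. Let $q$ be given by \eqref{q}. If
\begin{equation}\label{tol}
0\le\delta<\frac{1-q}{1+q},
\end{equation}
then $\theta:=q+\delta(1+q)<1$, and for every $z_0$ the iterates of Algorithm~\ref{alg} converge to a solution $z_*$ of \eqref{sys}, with
\[
\|r_k\|_P\le\theta^k\|r_0\|_P,\qquad
\|z_k-z_*\|_P\le\frac{(1+\delta)\|M^{-1}\|_P}{1-\theta}\,\theta^k\|r_0\|_P .
\]
\end{theorem}

\begin{proof}
Put $e_k=r_k-Md_k$. Since $A=(I-F)M$,
\begin{equation}\label{rec}
r_{k+1}=r_k-(I-F)(r_k-e_k)=Fr_k+(I-F)e_k .
\end{equation}
As $r_k\in\cR$ and $\|e_k\|_P\le\delta\|r_k\|_P$, Lemma~\ref{lem} gives $\|r_{k+1}\|_P\le\theta\|r_k\|_P$, and $\theta<1$ by \eqref{tol}. Therefore
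\[
\|z_{k+1}-z_k\|_P=\|M^{-1}(r_k-e_k)\|_P\le(1+\delta)\|M^{-1}\|_P\,\theta^k\|r_0\|_P .
\]
Summing this geometric series shows that $z_k$ has a limit $z_*$ and gives the error bound. Moreover, $Az_*-\ell=\lim r_k=0$.
\end{proof}

This completes the convergence proof. To see that it contains the theorem of \cite{HDOS}, we only need to translate their notation. They define
\[
\eta=\inf_{x\notin\Null(B^T)}\frac{x^TGx}{x^TBQ^{-1}B^Tx}.
\]
If $B$ has full column rank, their constant is $\tilde q=\|NM^{-1}\|_P$. If $B$ has rank $s<m$, they take an SVD $B=U\pmat{\Sigma&0}V^T$ with $\Sigma\in\R^{n\times s}$, and require $Q=V\diag(Q_1,Q_2)V^T$ with $Q_1$ of order $s$. Their constant is then $\tilde q=\|\widetilde N\widetilde M^{-1}\|_{\widetilde P}$. Here $\widetilde M$, $\widetilde N$, $\widetilde P$ are the leading blocks of order $n+s$ of $D^TMD$, $D^TND$, $D^TPD$, and $D=\diag(U,V)$.

\begin{cor}[{\cite[Theorems 3.1 and 3.2]{HDOS}}]\label{cor:hdos}
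Suppose \eqref{sys} is solvable and $G$ is positive definite on $\Null(B^T)$. Let $\beta>0$, and let $Q$ and $\tilde q$ be as just described. If
\[
0<\omega<\min\Bigl\{\frac1{(-2\eta)_+},\sqrt{\frac{\lambda_1}{\beta}}\Bigr\}
\qquad\text{and}\qquad
0\le\delta\le\frac{1-\tilde q}{2},
\]
then Algorithm~\ref{alg} converges to a solution of \eqref{sys}. If $B$ has full column rank, then $A$ is nonsingular, so solvability is automatic and the solution is unique.
\end{cor}

\begin{proof}
The bound on $\omega$ includes \eqref{hyp}. If $B$ has full column rank, then $\cR=\R^{n+m}$, so $\tilde q=q<1$ and $A=(I-F)M$ is nonsingular. Otherwise $D^TMD$, $D^TND$ and $D^TPD$ are block diagonal with blocks of orders $n+s$ and $m-s$, and $D^T\cR=\R^{n+s}\times\{0\}$. Thus $\tilde q$ is the maximum in \eqref{q} written in other coordinates, and again $\tilde q=q$. Since $(1-q)/2<(1-q)/(1+q)$, Theorem~\ref{main} applies.
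\end{proof}

\begin{rem}
The SVD is needed only to state the constant of \cite{HDOS}; Theorem~\ref{main} holds for every SPD $Q$. Also, the proof of \cite[Theorem 3.2]{HDOS} ends with $r_k\to0$, which by itself does not force $z_k$ to converge when $A$ is singular. Summing the steps, as above, settles this point.
\end{rem}

\begin{rem}
The bound in \eqref{tol} cannot be replaced by a larger function of $q$. Given $0<\delta<1$, take $n=m=1$, $B=Q=\omega=1$ and $G=(\delta-1)/2$. Then
\[
\lambda_1=\delta,\qquad
F=\frac1{1+\delta}\pmat{0&0\\2&\delta-1},\qquad
q^2=\frac{4\beta+(1-\delta)^2}{(1+\delta)^2}.
\]
As $\beta$ runs through $(0,\delta)$, condition \eqref{hyp} holds and $q$ takes every value in $(0,1)$ for which $\delta>(1-q)/(1+q)$. The choice $d_k=(1+\delta)M^{-1}r_k$ is admissible and gives $r_{k+1}=((1+\delta)F-\delta I)r_k$. Starting from $r_0=(0,1)$, we get $r_k=(-1)^kr_0$.
\end{rem}

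\subsection{Convergence analysis when the inner solves are exact}

The parameter $\beta$ does not occur in \eqref{exact}, so we are free to choose it. This gives convergence and semi-convergence of the exact algorithm together.

\begin{cor}[{\cite[Theorems 2.1 and 2.4]{HDOS}}]\label{cor:exact}
Suppose \eqref{sys} is solvable, $G$ is positive definite on $\Null(B^T)$, $Q$ is SPD, and $0<\omega<1/(-2\eta)_+$. Then $\lambda_1>0$, and for every $z_0$ iteration \eqref{exact} converges to a solution of \eqref{sys}.
\end{cor}

\begin{proof}
For $0\ne x\in\Null(B^T)$ we have $x^TKx=2\omega\,x^TGx>0$. For $x\notin\Null(B^T)$ we have $x^TKx\ge(1+2\omega\eta)\,x^TBQ^{-1}B^Tx>0$. Hence $\lambda_1>0$, and Theorem~\ref{main} applies with $\delta=0$ and any $\beta\in(0,\lambda_1/\omega^2)$.
\end{proof}

\begin{rem}
The definition of semi-convergence in \cite{HDOS} also expresses the limit through the Drazin inverse $C^D$ of $C=M^{-1}A$. That formula follows from convergence. Each step of \eqref{exact} equals $-C(z_k-z_*)$, so $z_*-z_0\in\Range(C)$. Taking $\ell=0$ shows that $\R^{n+m}=\Null(C)+\Range(C)$, and the sum is direct by a dimension count. Hence $C^DC$ is the identity on $\Range(C)$. For any $\ell\in\Range(A)$ we then have $z_*-z_0=C^DC(z_*-z_0)$, that is, $z_*=C^DM^{-1}\ell+(I-C^DC)z_0$.
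\end{rem}

\subsection{Augmented Lagrangian BB algorithm}

Let $\hat A$ be positive definite. The second method of Barzilai and Borwein \cite{BB}, or BB2, solves $\hat Aw=\hat\ell$ from two points $w_{-1}\ne w_0$ by
\[
w_{j+1}=w_j-\alpha_j\hat r_j,\qquad
\hat r_j=\hat Aw_j-\hat\ell,\qquad
\alpha_j=\frac{s_j^T\hat As_j}{\|\hat As_j\|^2},\qquad
s_j=w_j-w_{j-1},
\]
and stops if $\hat r_j=0$. Let $a$ and $b$ be the smallest and largest eigenvalues of the SPD matrix $S=\frac12(\hat A^{-1}+\hat A^{-T})$. The stepsize $\alpha_j$ is the Rayleigh quotient of $S$ at $\hat As_j$, so $0<a\le\alpha_j\le b$. These bounds appear in \cite{HDOS}, as does the condition
\begin{equation}\label{bbcond}
\frac{|\lambda|^2}{\operatorname{Re}\lambda}<\frac2b
\qquad\text{for every eigenvalue $\lambda$ of $\hat A$.}
\end{equation}
There $1/b$ is also written as the smallest eigenvalue of $2(\hat A+\hat A^T)^{-1}\hat A^T\hat A=\hat A^{-1}S^{-1}\hat A$.

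The convergence proof in \cite{HDOS} triangularizes $\hat A$ and treats one component at a time. We use instead the averaging idea familiar from Krasnosel'skii--Mann iterations \cite{Mann}: every step is a convex combination of the identity and one fixed matrix.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{HDOS}}]\label{thm:bb}
If $\hat A$ is positive definite and satisfies \eqref{bbcond}, then $\|\hat r_j\|\le c\,\tau^j\|\hat r_0\|$ for constants $c\ge1$ and $0\le\tau<1$ that depend only on $\hat A$. In particular, $w_j\to\hat A^{-1}\hat\ell$.
\end{theorem}

\begin{proof}
Condition \eqref{bbcond} says that $|1-b\lambda|<1$ for every eigenvalue $\lambda$. So $X=I-b\hat A$ has spectral radius less than $1$, and $c=\sum_{i\ge0}\|X^i\|$ is finite. The standard adapted norm $\nu(r)=\sum_{i\ge0}\|X^ir\|$ satisfies $\|r\|\le\nu(r)\le c\|r\|$ and $\nu(Xr)=\nu(r)-\|r\|$. With $t=\alpha_j/b\in[a/b,1]$, we have $\hat r_{j+1}=(1-t)\hat r_j+tX\hat r_j$. Hence
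\[
\nu(\hat r_{j+1})\le\nu(\hat r_j)-t\|\hat r_j\|\le\Bigl(1-\frac a{bc}\Bigr)\nu(\hat r_j),
\]
and we may take $\tau=1-a/(bc)$.
\end{proof}

The algorithm SPALBB of \cite{HDOS} applies BB2 to $Mw=Nz_k+\ell$, starting from $w_0=z_k$. It sets $z_{k+1}=w_j$ for the first $j$ such that
\begin{equation}\label{stop}
\|Mw_j-Nz_k-\ell\|_*\le\delta\|r_k\|_*,
\end{equation}
where $\|\cdot\|_*$ is a fixed norm. (We state the inner test in the relative-residual form specified in \cite[section 4]{HDOS}.)

\begin{cor}[{\cite[Theorem 3.4]{HDOS}}]
Suppose \eqref{sys} is solvable, $G$ is positive definite, $Q$ is SPD, $\omega>0$, and $\hat A=M$ satisfies \eqref{bbcond}. Then for all sufficiently small $\delta>0$, SPALBB converges to a solution of \eqref{sys}, and the number of inner iterations per outer step is bounded.
\end{cor}

\begin{proof}
Since $G$ is positive definite, so are $M$ and $K$. The initial inner residual is $r_k$. By Theorem~\ref{thm:bb} and equivalence of norms, \eqref{stop} is therefore met within a number of steps independent of $k$. Fix $\beta\in(0,\lambda_1/\omega^2)$ and $c_1,c_2>0$ with $c_1\|\cdot\|_*\le\|\cdot\|_P\le c_2\|\cdot\|_*$. For $d_k=z_k-z_{k+1}$, the vector on the left of \eqref{stop} is $r_k-Md_k$. Thus SPALBB is an instance of Algorithm~\ref{alg} with tolerance $\delta c_2/c_1$, which satisfies \eqref{tol} for small $\delta$.
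\end{proof}

For $\delta=0$, running the inner iteration to its limit gives \eqref{exact}, which is covered by Corollary~\ref{cor:exact}.

\section{Conclusions}\label{sec:con}

Identity \eqref{square} shows that an exact augmented Lagrangian step contracts every residual, whatever the rank of $B$. The convergence theorem of Huang, Dai, Orban and Saunders then follows from the triangle inequality and a geometric series, with an arbitrary SPD weight and a wider range of tolerances. Their results for BB inner iterations need only one more convexity estimate. We have not weakened condition \eqref{bbcond}, which they note is restrictive.

\end{document}
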